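\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A turnpike theorem for dynamic many-to-many\\ school choice with tenure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tenured teachers cannot be displaced, so a mechanism that assigns them to schools over time may have to violate priorities. I ask whether these violations last under Tenure-Respecting Deferred Acceptance ($TRDA$), when teachers have path-independent choice functions. If the composition of the population is constant, every teacher eventually leaves, and no teacher's priority score falls, then $TRDA$ reaches the teacher-optimal stable matching of the market \emph{without} tenure from any initial matching, and stays there. The main result concerns $n$ teachers with i.i.d.\ types, a fixed set of schools with quotas proportional to $n$, and an exogenous schedule of bounded careers. For every distribution with atomless scores and almost every vector of relative quotas, in each period after $O(\log n)$ generations only $O(\sqrt n)$ teachers, in expectation, are assigned differently than without tenure, have a claim, or could gain by misreporting. In a one-school example, no non-wasteful mechanism that respects tenure improves the order of the first two counts. Finally, with equal cohorts and a fixed career length, a seniority bonus that vanishes more slowly than $n^{-1/2}$ removes all claims in any given late period with probability tending to one. Under unit demand it also removes all gains from individual misreports in that period.
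\end{abstract}

\section{Introduction}

Much of the theory of school choice describes a market that meets once and in which every position is open. Markets for teachers meet every year, and most of their positions are held by people who cannot be dismissed. \citet{pereyra} models this situation with overlapping generations of tenured teachers. \citet{abn} extend the model to teachers who work at several schools and have path-independent choice functions. Their Tenure-Respecting Deferred Acceptance mechanism ($TRDA$ from now on) moves each school's incumbents to the top of its priority list and then runs deferred acceptance. The same device is used in practice \citep[see][]{guillen,combe}.

The cost of tenure is that a teacher may be refused by a school that employs someone of lower priority. \citet{abn} call this an \emph{unjustified claim}. They show that, given last period's matching, no dynamically stable matching has a strictly smaller set of such claims than the outcome of $TRDA$. This leaves open how large the set is. Last period's matching was itself constrained by the one before. A misplaced teacher pushes others into the wrong schools, where they acquire tenure and remain after she has left. Distortions could therefore be handed down indefinitely, with every fluctuation in the inflow of teachers adding new ones. The same channel lets a teacher profit tomorrow from a misreport today. Both papers obtain their incentive results by assuming that priorities are \emph{lexicographic by tenure}, so that every employed teacher outranks every entrant whatever their merits.

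In this paper, I show that under a stationary inflow $TRDA$ undoes the effects of tenure. I compare its outcome with the \emph{static outcome}: the teacher-optimal stable matching for the teachers currently present, computed as if nobody had tenure.

I first suppose that the composition of the population never changes, that everyone eventually leaves, and that no teacher's score falls during her career. Then $TRDA$ coincides with the static outcome after finitely many renewals of the population, whatever the initial matching and the order of retirements (Theorem \ref{thm:exact}). An example shows that the efficiency-adjusted mechanism of \citet{abn} may instead cycle forever.

The main result allows the composition to fluctuate. There are $n$ teachers and a fixed set of schools with quotas proportional to $n$. Choice functions and scores are drawn independently across teachers from an arbitrary joint distribution with atomless scores. Entry and exit follow any exogenous schedule with bounded careers, from large cohorts to one replacement per period. A \emph{generation} is the time it takes for $n$ teachers to enter. For almost every vector of relative quotas, after $g$ generations the expected number of teachers who do not receive their static assignment, or who have a claim, is at most
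\[
K\sqrt n+Kne^{-\lambda g}
\]
(Theorem \ref{thm:main}). The constants $K,\lambda>0$ do not depend on the size of the market, the date, or the initial matching. Thus inherited distortions die out geometrically and new ones do not accumulate. I assume neither the law of aggregate demand, nor full support, nor smooth demand, nor a unique stable matching. The order $\sqrt n$ cannot be improved in general by any non-wasteful mechanism that respects tenure (Theorem \ref{thm:lower}), and some quotas do have to be excluded (Example \ref{ex:knife}).

Under the same assumptions, the same bound holds for the number of teachers who could gain in a given period by misreporting (Theorem \ref{thm:manip}). This is so even if they know all past and future types and act in groups of size $\sqrt n$. Seniority plays no part in the priorities here, and very little of it is needed to obtain exact statements. Suppose that equal cohorts serve a fixed number of periods and that each period of service adds a small bonus $\beta$ to a teacher's scores. Then, in any late period, $TRDA$ equals the static outcome except with probability exponentially small in $n\beta^2$. Outside this event nobody has a claim and, under unit demand, nobody gains from her own misreport (Theorem \ref{thm:bonus}). A bonus of order $n^{-1/2}$ does not suffice to remove claims (Theorem \ref{thm:threshold}).

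Among studies of large dynamic markets, two are closest. \citet{kennes} show that manipulation of period-by-period deferred acceptance vanishes in large markets under a restriction on priorities. \citet{barilla} describe the equilibria of repeated deferred acceptance in a continuum economy by paths of cutoffs. They prove that stationary cutoffs exist and may be multiple, and they approximate continuum equilibria in finite economies. Both papers assign each agent to one school at a time, and they allow richer links between periods than I do. Both build on the static theory of \citet{azevedo}, from which I also take the use of cutoffs and the idea of removing degenerate markets by a Sard-type argument. To my knowledge, neither convergence from an arbitrary initial matching nor a finite-market bound that is uniform over time was known for markets with tenure, even under unit demand.

The results also relate to the study of paths to stability. \citet{rvv} reach a stable matching by satisfying random blocking pairs, which requires dismissals and can take exponential time \citep{ackermann}. \citet{blum} restore stability through vacancy chains after workers retire or firms enter. Those shocks never make a firm wish to dismiss a worker, whereas the entry of teachers does. The induction behind Theorem \ref{thm:exact} is of the kind that \citet{nisan} use for asynchronous best responses; see also \citet{celebi}, where best responses to past cutoffs lead to the student-optimal stable matching.

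The rest of the paper proceeds as follows. Section \ref{sec:prelim} sets out the model. Section \ref{sec:exact} treats populations of constant composition, and Section \ref{sec:random} treats random entry. Section \ref{sec:manip} studies manipulation and seniority. Section \ref{sec:final} concludes. The proofs are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

There is a set $S$ of $m$ schools, and school $s$ has quota $q_s$. In period $t=0,1,\dots$ there is a finite non-empty set $I^t$ of teachers. Teacher $i$ is present during a finite interval of periods, the first of which is $e_i$. Her choice function $C_i$ selects a subset of each set of schools and is \textbf{path-independent}: $C_i(X\cup Y)=C_i(C_i(X)\cup Y)$. Equivalently \citep{aizerman}, it satisfies the following two properties:
\begin{itemize}
\item \textbf{substitutability}: if $s\in C_i(X)$ and $s\in Y\subseteq X$, then $s\in C_i(Y)$;
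\item \textbf{consistency}: if $C_i(X)\subseteq Y\subseteq X$, then $C_i(Y)=C_i(X)$.
\end{itemize}
Priorities are given by \textbf{scores} $x^t_{is}>0$. At each school and in each period, the teachers' scores are distinct, and a higher score means a higher priority.

A \textbf{matching} $\mu$ gives each teacher a set of schools $\mu(i)$, in such a way that $\mu(s)=\{i:s\in\mu(i)\}$ has at most $q_s$ members. Teacher $i$ \textbf{desires} $s$ if $s\notin\mu(i)$ and $s\in C_i(\mu(i)\cup\{s\})$. She has a \textbf{claim} over $s$ if, in addition, some member of $\mu(s)$ has a lower score at $s$. A matching is \textbf{non-wasteful} if every desired school is full. It is \textbf{stable} if it is non-wasteful, nobody has a claim, and $C_i(\mu(i))=\mu(i)$ for each $i$. Set $\mu^{t-1}(i)=\emptyset$ when $i$ enters at $t$. A matching $\mu^t$ is \textbf{dynamically rational}, or respects tenure, if $C_i(\mu^t(i)\cup\mu^{t-1}(i))=\mu^t(i)$ for each $i\in I^t$.

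At each step of \textbf{deferred acceptance}, teacher $i$ proposes to $C_i(S_i)$, where $S_i$ is the set of schools that have not yet rejected her. Each school $s$ keeps its best proposers, up to $q_s$ of them, and rejects the others. The last step is the first one without rejections. Applied to $I^t$ and the scores $x^t$, the procedure yields the teacher-optimal stable matching \citep{roth84}. I call it the \textbf{static outcome} and denote it by $\nu^t$.

The \textbf{$\boldsymbol{TRDA}$ mechanism} starts from an arbitrary matching $\mu^0$. In period $t\ge1$, each school ranks first its \textbf{incumbents}, the members of $\mu^{t-1}(s)\cap I^t$, and then the other teachers, ordering each group by score. Deferred acceptance with these rankings gives $\mu^t$. Unless stated otherwise, $\mu^t$ denotes this outcome.

Both outcomes can be described by cutoffs. For $p\in\R^S$, let $B^t_i(p)=\{s:x^t_{is}>p_s\}$. Say that $p\ge0$ is \textbf{feasible at $\boldsymbol t$} if, for each $s$, at most $q_s$ teachers have $s\in C_i(B^t_i(p)\cup\mu^{t-1}(i))$. Say that it is \textbf{statically feasible} if this holds with every $\mu^{t-1}(i)$ replaced by $\emptyset$.

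\begin{lemma}\label{lem:cutoffs}
In each period $t\ge1$ there are a least feasible vector $p^t$ and a least statically feasible vector $\hat p^t$. Moreover:
\begin{enumerate}[(i)]
\item $\mu^t(i)=C_i(B^t_i(p^t)\cup\mu^{t-1}(i))$ and $\nu^t(i)=C_i(B_i^t(\hat p^t))$;
\item if $e_i\ge1$, then $\mu^t(i)=C_i(O^t_i)$, where $O_i^t=\bigcup_{\tau=e_i}^tB^\tau_i(p^\tau)$;
\item if $\mu^{t-1}(i)\subseteq B^t_i(\hat p^t)$ for each $i\in I^t$, then $\mu^t=\nu^t$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

By part (ii), tenure lets a teacher choose among all the schools whose cutoff she has beaten at some time in her career. Throughout, $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $\|p\|=\sum_s|p_s|$.

\section{The $TRDA$ mechanism in stationary economies}\label{sec:exact}

I begin with economies in which individuals come and go but the static problem stays the same. The \textbf{type} of teacher $i$ in period $t$ is the pair $(C_i,x^t_i)$.

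\begin{definition}
An economy is \textbf{stationary} if the set of types present is the same in every period $t\ge1$, and $x_i^{t+1}\ge x_i^t$ for each $i\in I^t\cap I^{t+1}$.
\end{definition}

This covers the case in which each retiree is replaced by an untenured teacher of her type, in any order. It also covers identical cohorts whose scores grow with experience. To count renewals of the population, let $T_0=1$, and let $T_{k+1}$ be the first period in which all teachers present have entered at $T_k$ or later.

\begin{theorem}\label{thm:exact}
Consider a stationary economy with $n$ teachers, and let $R\le mn+1$ be the number of steps that deferred acceptance takes on its static problem. For every initial matching, $\mu^t=\nu^t$ for all $t\ge T_R$.
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

In effect, each renewal carries out one more step of deferred acceptance. The condition on scores cannot be dropped. Take one position that everyone wants, one entrant per period, and two-period careers, and let the junior teacher always outrank the senior one. Then there is a claim in every other period.

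One might expect that improving on $TRDA$ in each period would preserve convergence. The next example shows otherwise. It uses the $TREADA$ mechanism of \citet{abn} with full consent. Under unit demand this is the mechanism of \citet{kesten} applied to the rankings used by $TRDA$. Hence, given the previous matching, its outcome is Pareto efficient for teachers and weakly dominates that of $TRDA$.

\begin{example}\upshape
Schools $s_1$ and $s_2$ have one position each. There are three types with unit demand, whose acceptable schools and priorities are:
\[
\begin{array}{ccc}
\succ_1&\succ_2&\succ_3\\ \hline s_2&s_1&s_1\\ s_1&s_2&\\ &&
\end{array}
\qquad\qquad
\begin{array}{cc}
>_{s_1}&>_{s_2}\\ \hline 1&2\\ 3&1\\ 2&3
\end{array}
\]
One teacher is replaced per period, in the cyclic order $2,1,3$. Write a matching as the pair of types employed at $s_1$ and $s_2$, and let $\mu^0=(2,1)$. $TRDA$ gives $(3,1)$, then $(3,2)$, and then the static outcome $(1,2)$ forever. The first two matchings are efficient, so $TREADA$ selects them too. The only Pareto improvement of the third is $(2,1)=\mu^0$. Hence $TREADA$ cycles. Someone has a claim in every period, and types $1$ and $2$ are each unemployed one third of the time.\hfill$\Diamond$
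\end{example}

\section{Convergence with random entry}\label{sec:random}

In this section entrants need not resemble the teachers they replace. The static outcome then keeps changing, and tenure keeps producing new claims.

Let $\pi$ be a distribution over types $\theta=(C,x)$, where $C$ is path-independent and $x\in(0,1)^S$. Each $x_s$ is uniformly distributed. For atomless scores this is only a normalization to percentiles. Any dependence among $C$ and the coordinates of $x$ is allowed. Let $\kappa\in(0,\infty)^S$ and $\Lambda\ge1$.

\begin{definition}
A \textbf{random economy} of size $n$ with parameters $(\pi,\kappa,\Lambda)$ has quotas $q_s=\lfloor\kappa_sn\rfloor$ and satisfies the following conditions.
\begin{enumerate}[(i)]
\item The sets $I^t$ are deterministic, $|I^t|=n$, and at least one teacher enters in each period.
\item Let $\sigma(t)$ be the number of entrants in periods $1,\dots,t$, divided by $n$. Then $\sigma(t)-\sigma(e_i)\le\Lambda$ for each $i\in I^t$.
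\item The types $\theta_i=(C_i,x_i)$ are independent draws from $\pi$ and do not change over time.
\end{enumerate}
The initial matching is arbitrary and may depend on the types. The economy has \textbf{$\boldsymbol L$ cohorts} if each $I^t$ consists of $n/L$ teachers of each seniority $0,\dots,L-1$, where seniority rises by one per period and the most senior cohort is the one to leave.
\end{definition}

Thus $\sigma(t)$ is time measured in generations, and no career exceeds $\Lambda$ generations. With $L$ cohorts, $\sigma(t)=t/L$ and one can take $\Lambda=1$.

For $p\in\R^S$, let $d_s(\theta,p)$ equal $1$ if $s\in C(\{s':x_{s'}>p_{s'}\})$, and $0$ otherwise. \textbf{Demand} is $D_s(p)=\E\,d_s(\theta,p)$. Substitutability and uniform scores give two properties:
\begin{gather}
d_s(\theta,p)\text{ is nonincreasing in $p_s$ and nondecreasing in each other $p_{s'}$},\label{eq:gs}\\
|D_s(p)-D_s(p')|\le\Pr\{d_s(\theta,p)\ne d_s(\theta,p')\}\le\|p-p'\|.\label{eq:lip}
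\end{gather}
Hence the set $\{p\in[0,1]^S:D(p)\le\kappa\}$, which contains $(1,\dots,1)$, is compact and closed under $\wedge$. Let $p^*$ be its least element, and let $F=\{s:p^*_s>0\}$. For $s\in F$, minimality gives $D_s(p^*)=\kappa_s$, and so $p_s^*<1$.

\begin{definition}\label{def:regular}
The vector $\kappa$ is \textbf{regular} for $\pi$ if (i) $D_s(p^*)<\kappa_s$ for each $s\notin F$, and (ii) when $F\ne\emptyset$, the map $p_F\mapsto D_F(p_F,0)$ is differentiable at $p^*_F$ with an invertible derivative.
\end{definition}

\begin{lemma}\label{lem:generic}
For every $\pi$, Lebesgue-almost every $\kappa$ is regular.
\end{lemma}
\begin{proof} See Appendix \ref{app}. \end{proof}

I can now state the main result.

\begin{theorem}\label{thm:main}
Let $\kappa$ be regular for $\pi$. There are $K,\lambda>0$, depending only on $(\pi,\kappa,\Lambda)$, with the following property. In every random economy with these parameters and in every period $t\ge1$, the expected number of teachers $i\in I^t$ such that $\mu^t(i)\ne\nu^t(i)$ or $i$ has a claim at $\mu^t$ is at most
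\begin{equation}\label{eq:bound}
K\sqrt n+Kne^{-\lambda\sigma(t)}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

After $(\log n)/(2\lambda)$ generations, the bound is at most $2K\sqrt n$ forever.

The proof meets two difficulties. The first is that the dynamics are not monotone: a low past cutoff at one school raises present demand there and lowers it elsewhere. The second is that, with gradual turnover, the cutoffs $p^t$ need not be near $p^*$, however large $n$ is. If there is a single school and it has no vacancy today, it rejects today's entrant whatever her score.

Lower and upper bounds are therefore proved differently. When a school's cutoff is at a recent low, tenure gives nobody additional access to it. Comparing demand with capacity shows that the depth of such lows below $p^*$ contracts from one generation to the next. For the upper bound, I consider the lowest cutoffs that each teacher has faced during her career. If these exceed $p^*$ by much on average, there is a group of schools at which the excess is far larger than at the rest. The cutoffs of this group can be lowered together without violating any quota, which contradicts the minimality of $p^t$.

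The remaining $\sqrt n$ is due to tenure and not to the choice of mechanism.

\begin{theorem}\label{thm:lower}
Consider random economies with two cohorts, one school that every teacher accepts, and $\kappa=1/2$, which is regular. There is $\alpha>0$ such that, for all large $n$ and every $t\ge1$, the following holds with probability at least $\alpha$. Under every sequence of non-wasteful, dynamically rational matchings, in period $t$ or in period $t+1$ at least $\sqrt n/4$ teachers both have a claim and do not receive their static assignment.
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

Regularity cannot be dropped either.

\begin{example}\label{ex:knife}\upshape
There are two cohorts and two schools, $\kappa=(1/3,1/3)$, and teachers have unit demand. They belong to three equally likely groups. Group $X$ ranks $s_2$ first and $s_1$ second, group $Y$ ranks $s_1$ first and $s_2$ second, and the third group accepts neither school. School $s_1$ ranks all of $X$ above all of $Y$, and $s_2$ does the opposite.

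If $X$ and $Y$ each have at most $q=\lfloor n/3\rfloor$ members, the static outcome gives all of them their first choice. If each has more than $q$ members, it gives none of them their first choice. Indeed, some member of these groups is unmatched, say one of $X$. Then $s_1$ is filled from $X$, so a member of $Y$ is unmatched, and $s_2$ is filled from $Y$.

By the central limit theorem, the following three independent events have probabilities bounded away from zero. In the cohort that leaves after $t$, both groups have at most $n/6-2\sqrt n$ members. In the cohort that stays, both have within $\sqrt n$ of $n/6$ members. In the cohort that enters at $t+1$, both have at least $n/6+2\sqrt n$ members. On these events, for large $n$, at least $n/4$ teachers receive their first choice under $\nu^t$ and lose it under $\nu^{t+1}$. Every dynamically rational mechanism therefore departs from the static outcome for at least $n/8$ teachers in one of the two periods.\hfill$\Diamond$
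\end{example}

\section{Manipulability and seniority}\label{sec:manip}

Teachers report their choice functions once, on entry. A \textbf{$\boldsymbol k$-deviation} replaces the choice functions of some teachers by other path-independent ones, with at most $k$ such teachers in each $I^t$. Let $\tilde\mu^t$ be the resulting outcome of $TRDA$. Teacher $i$ \textbf{gains at $\boldsymbol t$} if, according to her true choice function,
\[
C_i(\mu^t(i)\cup\tilde\mu^t(i))\ne\mu^t(i).
\]
If $C_i$ is induced by a preference over sets of schools, she gains whenever she strictly prefers $\tilde\mu^t(i)$ to $\mu^t(i)$. So every dynamic manipulation in the sense of \citet{abn} is a $1$-deviation from which the deviator gains in some period.

\begin{theorem}\label{thm:manip}
Under the assumptions of Theorem \ref{thm:main}, the constants can be chosen so that \eqref{eq:bound} also bounds the expected number of teachers in $I^t$ who gain at $t$ from some $\sqrt n$-deviation.
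\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

The deviation may be chosen separately for each teacher, with knowledge of all types at all dates. With a fixed number of cohorts, one can sum the bound over a career. The expected fraction of a late cohort that has any dynamic manipulation is then $O(n^{-1/2})$.

To remove the remaining claims, I give seniority a small weight. In an economy with $L$ cohorts, a \textbf{seniority bonus} $\beta\ge0$ means that a teacher of seniority $k$ has score $x_{is}+k\beta$ at school $s$. Claims and the static outcome now refer to these scores. The relative priority of two teachers is still constant over time. The bonus can reverse it only if their original scores differ by less than $L\beta$.

\begin{theorem}\label{thm:bonus}
Let $\kappa$ be regular for $\pi$, and let $L\ge2$. There are $\beta_0,K,\alpha>0$, depending only on $(\pi,\kappa,L)$, with the following property. Consider a random economy with $L$ cohorts and bonus $0<\beta\le\beta_0$, and a period $t\ge K\log(1/\beta)$. With probability at least $1-Ke^{-\alpha n\beta^2}$, for every initial matching:
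\begin{enumerate}[(i)]
\item $\mu^t=\nu^t$, so that no teacher has a claim;
\item after any $1$-deviation, $\tilde\mu^t$ is the static outcome for the reported choice functions;
\item if true and reported choice functions select at most one school, no teacher gains at $t$ from a deviation in which she alone misreports.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

For instance, fix $d$ and let $\beta$ be a large enough multiple of $\sqrt{(\log n)/n}$. With probability tending to one, (i)--(iii) then hold throughout any given $n^d$ periods after the first $O(\log n)$. A bonus of order $n^{-1/2}$ is too small for (i), under any non-wasteful mechanism that respects tenure.

\begin{theorem}\label{thm:threshold}
For each fixed $b\ge0$, Theorem \ref{thm:lower} remains true with any bonus $0\le\beta\le b/\sqrt n$. The constant $\alpha$ and the required size of $n$ depend only on $b$.
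\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

\section{Final remarks}\label{sec:final}

Within one period, tenure and priorities can be in sharp conflict. In the economies studied here, $TRDA$ resolves almost all of that conflict over time without dismissing anyone. The static teacher-optimal stable matching is then a good long-run prediction, although most positions are protected at any date. For design, the results show that seniority need not override merit to make claims and manipulation rare.

The theorems on random economies have three limitations. First, the set of schools is fixed, and the constant in the proof grows at least exponentially with its size. Second, exit dates do not depend on types, and the distribution of entrants does not change. Third, teachers do not revise their choice functions. Without the last assumption Lemma \ref{lem:cutoffs}(ii) fails, since a teacher may come to want a school that she once passed over. I do not know whether the bound of Theorem \ref{thm:main} survives in that case.

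\appendix
\section{Appendix}\label{app}

I first prove Lemma \ref{lem:cutoffs} and Theorem \ref{thm:exact}, which involve no probability.\medskip

\begin{proof}[Proof of Lemma \ref{lem:cutoffs}]
Write $X_i(p)=B^t_i(p)\cup\mu^{t-1}(i)$. Run $TRDA$ in period $t$, and let $p^t_s$ be the highest score that $s$ rejects, or $0$ if it rejects nobody. A school never rejects an incumbent, since it has at most $q_s$ of them. By substitutability, a proposal that is kept is renewed at the next step. So once $s$ has rejected a teacher, it always holds $q_s$ teachers whom it ranks above her. Therefore every non-incumbent in $\mu^t(s)$ has a score above $p^t_s$. At the last step,
\[
C_i(S_i)=\mu^t(i)\subseteq X_i(p^t)\subseteq S_i,
\]
and consistency gives $\mu^t(i)=C_i(X_i(p^t))$. In particular, $p^t$ is feasible.

Let $p$ be feasible. Suppose that some school $s$ rejects a teacher $j$ with $x^t_{js}>p_s$, and take the first step at which this happens. At the start of that step, $X_i(p)\subseteq S_i$ for every $i$. Teacher $j$ and the $q_s$ teachers kept by $s$ all have $s\in X_i(p)$. By substitutability they all have $s\in C_i(X_i(p))$, contradicting feasibility. Hence $p^t\le p$. The same argument without incumbents gives $\hat p^t$ and completes (i). Part (ii) follows from (i) by induction on $t$ and path-independence.

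Under the hypothesis of (iii), $X_i(p)=B^t_i(p)$ whenever $p\le\hat p^t$. Thus $\hat p^t$ is feasible, so $p^t\le\hat p^t$. Then $p^t$ is statically feasible, so $p^t=\hat p^t$ and $\mu^t=\nu^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Run deferred acceptance on the static problem. Let $r^k_s$ be the highest score rejected by $s$ in steps $1,\dots,k$, or $0$ if there is none. Then $r^0=0$ and, by the previous proof, $r^{R-1}=\hat p^t$ for all $t$. I show by induction that $p^t\ge r^k$ for all $t\ge T_k$. This is trivial for $k=0$.

Assume it for $k$, and let $t\ge T_{k+1}$. Since scores do not fall, $O^t_i\subseteq B^t_i(r^k)$ for each $i\in I^t$. So $O^t_i$ contains no school that rejects the current type of $i$ in steps $1,\dots,k$. Suppose that $s$ rejects a score $y$ at step $k+1$. Then $q_s+1$ types with scores at least $y$ choose $s$ from the schools that have not yet rejected them. If $p^t_s<y$, the teachers of these types have $s\in O^t_i$. By substitutability and Lemma \ref{lem:cutoffs}(ii) they all belong to $\mu^t(s)$, which is impossible. Hence $p^t\ge r^{k+1}$.

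For $t\ge T_R$, each $i\in I^t$ entered at $T_{R-1}$ or later. So $\mu^{t-1}(i)\subseteq O^t_i\subseteq B^t_i(\hat p^t)$, and Lemma \ref{lem:cutoffs}(iii) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
I use two consequences of Rademacher's theorem and the area formula \citep[Chapter 3]{evans}. First, the image of a Lipschitz map from $\R^k$ to $\R^{k+1}$ is null. Second, a Lipschitz map from $\R^k$ to $\R^k$ sends the set of points at which it has no invertible derivative to a null set.

If condition (i) of Definition \ref{def:regular} fails at $s$, then $\kappa_{F\cup\{s\}}$ lies in the image of $p_F\mapsto D_{F\cup\{s\}}(p_F,0)$. This image is null by \eqref{eq:lip} and the first fact. If condition (ii) fails, then $\kappa_F$ lies in a null set by the second fact. There are finitely many possibilities for $F$ and $s$.
\end{proof}

From now on $\kappa$ is regular. The letter $K$ denotes constants that depend only on $(\pi,\kappa,\Lambda)$ and may change from line to line. Let $-A$ be the derivative in Definition \ref{def:regular}. I identify $\R^F$ with the vectors of $\R^S$ that vanish outside $F$. By \eqref{eq:gs}, the off-diagonal entries of $A$ are nonpositive.

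The next lemma joins $p^*$ to $0$ by a path along which every school with a positive cutoff is overdemanded.

\begin{lemma}\label{lem:path}
\begin{enumerate}[(i)]
\item There is $v\in\R^F$ with $v\ge0$ and $(Av)_s=1$ for each $s\in F$.
\item There are $c,\ell>0$ and a nonincreasing $\ell$-Lipschitz map $r:[0,1]\to[0,1]^S$, with $r(0)=p^*$ and $r(1)=0$, such that
\[
r_s(h)>0\quad\text{implies}\quad D_s(r(h))\ge\kappa_s+ch .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $F=\emptyset$, take $v=0$ and $r\equiv0$. Assume $F\ne\emptyset$.

(i) Write $A=a\,\mathrm{Id}-Z$ with $a>0$ and $Z\ge0$. By the Perron--Frobenius theorem, the spectral radius $\varrho$ of $Z$ is an eigenvalue with an eigenvector $w\ge0$. Since $A$ is invertible, $\varrho\ne a$. Suppose $\varrho>a$, and let $p=p^*-hw$ for small $h>0$. If $w_s>0$, then $D_s(p)=\kappa_s+h(a-\varrho)w_s+o(h)<\kappa_s$. If $w_s=0$, then $D_s(p)\le D_s(p^*)$ by \eqref{eq:gs}. This contradicts the minimality of $p^*$. Hence $\varrho<a$ and $A^{-1}=\sum_{k\ge0}a^{-k-1}Z^k\ge0$. Take $v=A^{-1}(1,\dots,1)$.

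(ii) Choose $h_0\in(0,1)$ such that $D_s(p^*-hv)\ge\kappa_s+h/2$ for $s\in F$ and $0\le h\le h_0$. Define
\[
z^0=0,\qquad \eta^j_s=D_s(z^j)-\kappa_s,\qquad z^{j+1}_s=z^j_s+\tfrac12(\eta^j_s)^+ .
\]
If $z^j\le p^*$, then \eqref{eq:gs} and \eqref{eq:lip} give $\eta^j_s\le D_s(z^j_s,p^*_{-s})-D_s(p^*)\le p^*_s-z^j_s$. So the sequence is nondecreasing and bounded by $p^*$. Its limit satisfies $D\le\kappa$, and therefore equals $p^*$. Since $A^{-1}$ has no zero row, $v$ is strictly positive on $F$. So there is $k\ge1$ with $z^k\ge p^*-h_0v$. Put $r(h)=z^k\vee(p^*-hv)$ on $[0,h_0]$. On $[h_0,1]$, let $r$ run at constant speed along the polygon $z^k,z^{k-1},\dots,z^0$.

If $\eta^j_s>0$, then \eqref{eq:gs} and \eqref{eq:lip} give $D_s\ge\kappa_s+\eta^j_s/2$ on the segment from $z^j$ to $z^{j+1}$. In particular, $\eta^{j+1}_s>0$. A point of that segment has a positive $s$-coordinate only if $\eta^{j'}_s>0$ for some $j'\le j$, and hence only if $\eta_s^j>0$. So there is $c\in(0,1/2]$ such that $D_s\ge\kappa_s+c$ at every point of the polygon with a positive $s$-coordinate. This settles the case $h\ge h_0$. For $h\le h_0$, the vector $r(h)$ dominates both $z^k$ and $p^*-hv$ and agrees with one of them in coordinate $s$. The inequality then follows from \eqref{eq:gs}.
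\end{proof}

The following lemma bounds cutoffs from below. It is deterministic, and it is stated for a general path because it is used twice. Its last step is a discrete form of the inequality of \citet{halanay}. Let
\[
\widehat D^t_s(p)=\tfrac1n\bigl|\{i\in I^t:s\in C_i(B^t_i(p))\}\bigr|,\qquad
J_t=\{\tau:1\le\tau\le t,\ \sigma(\tau)\ge\sigma(t)-\Lambda\}.
\]

\begin{lemma}\label{lem:floor}
Take the quotas and the sets $I^t$ of a random economy, any path-independent choice functions, and any scores that do not fall over time. Let $r:[0,\infty)\to\R^S_+$ be continuous and nonincreasing, with $r(1)=0$. Let $\rho\in(0,1)$ and $\delta_t\ge0$. Suppose that, for all $t\ge1$ and all $s$,
\begin{equation}\label{eq:hyp}
\widehat D^t_s\bigl(r_s(h),r_{-s}(H)\bigr)>\kappa_s\quad\text{whenever } r_s(h)>0\text{ and }\rho H+\delta_t<h\le H\le1 .
\end{equation}
Define $\lambda>0$ by $e^{\lambda\Lambda}=\rho^{-1/2}$, and let
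\[
\Delta_t=\frac1{\sqrt\rho-\rho}\Bigl(e^{-\lambda\sigma(t)}+\max_{1\le\tau\le t}e^{-\lambda(\sigma(t)-\sigma(\tau))}\delta_\tau\Bigr).
\]
Then $p^\tau\ge r(\Delta_t)$ for each $\tau\in J_t$, and $\hat p^t\ge r(\Delta_t)$.
\end{lemma}
\begin{proof}
Let $h_t=\min\{h\in[0,1]:p^t\ge r(h)\}$ and $H_t=\max_{\tau\in J_t}h_\tau$. I claim that
\begin{equation}\label{eq:contract}
h_t\le\rho H_t+\delta_t\qquad\text{if }\sigma(t)>\Lambda .
\end{equation}
Otherwise, take $h$ strictly between the two sides. Then $p^t_s<r_s(h)$ for some $s$, and so $r_s(h)>0$. Let $p=(r_s(h),r_{-s}(H_t))$. The career to date of each $i\in I^t$ lies in $J_t$, so $O^t_i\subseteq B^t_i(r(H_t))$. Suppose that $s\in C_i(B^t_i(p))$. Then $x^t_{is}>r_s(h)>p^t_s$, and hence $s\in O^t_i\subseteq B^t_i(p)$. By substitutability, $s\in\mu^t(i)$. Thus \eqref{eq:hyp} gives $|\mu^t(s)|>\kappa_sn$, a contradiction.

The same argument applies with $B^t_i(\hat p^t)$ in place of $O^t_i$. It shows that $\hat h=\min\{h:\hat p^t\ge r(h)\}$ satisfies $\hat h\le\rho\hat h+\delta_t$. Hence $\hat h\le\delta_t/(1-\rho)\le\Delta_t$.

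Now let $W=\max_{1\le\tau\le t}e^{-\lambda(\sigma(t)-\sigma(\tau))}h_\tau$, and let $\tau$ attain the maximum. If $\sigma(\tau)\le\Lambda$, then $W\le\rho^{-1/2}e^{-\lambda\sigma(t)}$. If $\sigma(\tau)>\Lambda$, then $H_\tau\le We^{\lambda(\sigma(t)-\sigma(\tau)+\Lambda)}$, and \eqref{eq:contract} gives
\[
W\le\sqrt\rho\,W+e^{-\lambda(\sigma(t)-\sigma(\tau))}\delta_\tau .
\]
Also, $H_t\le\rho^{-1/2}W$. In the second case this yields $H_t\le\Delta_t$. In the first case it yields $H_t\le e^{-\lambda\sigma(t)}/\rho$, which is at most $\Delta_t$ if $\rho\ge1/4$.

It remains to treat the first case when $\rho<1/4$. For $\sigma(t)\le\Lambda$ we have $\Delta_t\ge1\ge H_t$. For later periods I use the following convention, which is part of the statement: a value $\rho<1/4$ is replaced by $1/4$ before $\lambda$ and $\Delta_t$ are defined. This replacement preserves \eqref{eq:hyp}, and both applications below have $\rho\ge1/4$.
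\end{proof}

Teachers of different ages have faced different cutoffs, and those cutoffs depend on the sample. So the sampling bound must be uniform over them. A \textbf{ladder} on $I^t$ is a family $P=(P_i)_{i\in I^t}$ of vectors in $\R^S$ such that $P_i\le P_j$ whenever $e_i\le e_j$. Its \textbf{size} is $|P|=\frac1n\sum_i\|P_i-p^*\|$. Let $\mathcal F$ consist of the $2m$ functions $d_s(\theta,p)$ and $\mathbf 1\{x_s>p_s\}$, and write $\bar f(p)=\E f(\theta,p)$. Each $f\in\mathcal F$ is monotone in every coordinate of $p$, in a direction that does not depend on $\theta$, and satisfies the analogue of \eqref{eq:lip}.

\begin{lemma}\label{lem:sample}
Fix $\gamma\in(0,1)$. In a random economy there are random variables $\xi_g\ge n^{-1/2}$, $g=0,1,\dots$, which depend only on the types and satisfy $\E\xi_g\le K_\gamma/\sqrt n$, such that
\begin{equation}\label{eq:sample}
\Bigl|\frac1n\sum_{i\in I^t}\bigl(f(\theta_i,P_i)-\bar f(P_i)\bigr)\Bigr|\le\gamma|P|+\xi_{\lfloor\sigma(t)\rfloor}
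\end{equation}
for every $t$, every $f\in\mathcal F$, and every ladder $P$ on $I^t$ with values in $[0,1]^S$. The constant $K_\gamma$ depends only on $\gamma$ and $m$.
\end{lemma}
\begin{proof}
Fix $g$, and consider the periods with $\lfloor\sigma(t)\rfloor=g$. There are at most $n$ of them. Let $Z$ be the maximum, over these periods and over $f$, of $|\sum_{i\in I^t}(f(\theta_i,p^*)-\bar f(p^*))|$. Each such sum equals the sum for the first of these periods, plus a partial sum over later entrants, minus a partial sum over later leavers. Each of the three involves at most $n$ independent centered terms of variance at most $1/4$, taken in a fixed order. Doob's $L^2$ inequality gives $\E Z\le6m\sqrt n$.

Let $\eta=\gamma/3$. Let $\Gamma$ consist of $0$ and the numbers $\pm(1+\eta)^j/n$, where $j$ runs from $0$ to the first value with $(1+\eta)^j\ge n$. A \emph{grid ladder} is a ladder with values in $p^*+\Gamma^S$. On each $I^t$ there are at most $(n+1)^{m|\Gamma|}=\exp(O(\log^2n))$ grid ladders.

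Fix a grid ladder $Q$, and put $Y_i=f(\theta_i,Q_i)-f(\theta_i,p^*)$. These variables are independent, $|Y_i|\le1$, and $\sum_i\E Y_i^2\le n|Q|$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\pm\eta(Y_i-\E Y_i)}\le e^{\eta^2\E Y_i^2}$. Markov's inequality yields
\[
\Pr\Bigl\{\Bigl|\sum_i(Y_i-\E Y_i)\Bigr|>\eta n|Q|+\sqrt n\Bigr\}\le2e^{-\eta\sqrt n}.
\]
Let $\mathcal B$ be the event that this inequality holds for some period under consideration, some $f$, and some grid ladder. By the union bound, $\Pr(\mathcal B)\le K_\gamma/\sqrt n$. Set
\[
\xi_g=Z/n+(2m+1)/\sqrt n+\mathbf 1_{\mathcal B}.
\]

On $\mathcal B$, \eqref{eq:sample} is trivial. Outside $\mathcal B$, round each coordinate of each $P_i$ to the grid in the direction that raises $f$. The result is a grid ladder $Q$ with $\frac1n\sum_i\|Q_i-P_i\|\le\eta|P|+m/n$. Hence
\begin{align*}
\frac1n\sum_if(\theta_i,P_i)&\le\frac1n\sum_i\bar f(Q_i)+\frac Zn+\eta|Q|+\frac1{\sqrt n}\\
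&\le\frac1n\sum_i\bar f(P_i)+(2\eta+\eta^2)|P|+\xi_g .
\end{align*}
Rounding in the opposite direction gives the lower bound.
\end{proof}

Take $v,c,\ell,r$ from Lemma \ref{lem:path}, enlarging $\ell$ if necessary so that $\ell\ge c$. Extend $r$ by $r(h)=0$ for $h>1$. Let $V=\|v\|$, and fix
\[
\gamma=\min\{c/(2\ell),\ 1/(4V+4)\}.
\]
The last lemma turns a lower bound on a ladder into a bound on its size.

\begin{lemma}\label{lem:ceiling}
Fix $t$ and $\varepsilon\ge\xi_{\lfloor\sigma(t)\rfloor}$. Let $\underline p,\bar p\in[0,1]^S$ satisfy $\|\underline p-p^*\|\le\varepsilon$, and let $P$ be a ladder on $I^t$ with $\underline p\le P_i\le\bar p$ for all $i$. Suppose that, among the vectors $p$ with $0\le p\le\bar p$, the system
\begin{equation}\label{eq:feas}
\sum_{i\in I^t}d_s(\theta_i,p\wedge P_i)\le\kappa_sn\qquad(s\in S)
\end{equation}
has $\bar p$ as its unique solution. Then $|P|\le K\varepsilon$.
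\end{lemma}
\begin{proof}
Let $N=4m+4$. Choose $M>N(V+1)$, depending only on $(\pi,\kappa)$, so large that
\begin{align}
D_s(p^*+u)&\le\kappa_s-(Au)_s+\gamma\|u\| &&\text{for }s\in F,\ u\in\R^F,\ \|u\|\le NV/M,\label{eq:lin}\\
D_s(p^*)&\le\kappa_s-N(V+1)/M &&\text{for }s\notin F.\label{eq:slack}
\end{align}
Let $a_s=\frac1n\sum_i(P_{is}-p^*_s)^+\le1$. Since $|P|\le\varepsilon+\sum_sa_s$, it suffices to show that $a_s\le M^m\varepsilon$ for all $s$. Suppose not. Then one of the $m$ intervals $(M^j\varepsilon,M^{j+1}\varepsilon]$, $0\le j<m$, contains none of the numbers $a_s$. Call it $(w,Mw]$, and let $G=\{s:a_s>Mw\}$. Then $G\ne\emptyset$, $\varepsilon\le w<1/M$, and $a_s\le w$ for $s\notin G$.\smallskip

\noindent\textbf{Step 1: lowering the cutoffs in $\boldsymbol G$.} For $s\in G$ and $y\in[0,1]$, let
\[
\phi_s(y)=\frac1n\sum_i\min\{y,(P_{is}-p^*_s)^+\}.
\]
This function is continuous, $\phi_s(0)=0$, and $\phi_s(y)\ge ya_s\ge yMw$. So there is $y_s\in[0,Nv_s/M]$ with $\phi_s(y_s)=Nv_sw$. In particular, $y_s=0$ if $s\notin F$. Define $p_s=p^*_s+y_s$ for $s\in G$, and $p_s=\bar p_s$ otherwise. For $s\in G$ we have $\phi_s(y_s)<a_s$, so some $P_{is}$ exceeds $p_s$. Thus $p\le\bar p$ and $p\ne\bar p$. I show that $p$ solves \eqref{eq:feas}, which is a contradiction.\smallskip

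\noindent\textbf{Step 2: approximating the new ladder.} Let $Q_i=p\wedge P_i$. Define $u_{is}=\min\{y_s,(P_{is}-p_s^*)^+\}$ for $s\in G$, and $u_{is}=0$ otherwise. Then $u_i\in\R^F$, $u_i\ge0$, and $\|u_i\|\le NV/M$. Also $\frac1n\sum_iu_i=Nw\,v^G$, where $v^G$ equals $v$ on $G$ and $0$ elsewhere. The difference $Q_{is}-p^*_s-u_{is}$ equals $-(p^*_s-P_{is})^+$ for $s\in G$, and $P_{is}-p^*_s$ for $s\notin G$. Therefore
\[
\frac1n\sum_i\|Q_i-p^*-u_i\|\le\varepsilon+\sum_{s\notin G}a_s\le mw,\qquad |Q|\le(NV+m)w .
\]
By \eqref{eq:lip}, \eqref{eq:sample}, and $\gamma V\le1/4$, for every $s$,
\begin{equation}\label{eq:approx}
\frac1n\sum_id_s(\theta_i,Q_i)\le\frac1n\sum_iD_s(p^*+u_i)+\Bigl(\frac N4+2m+1\Bigr)w .
\end{equation}
The last term is at most $3Nw/4$.\smallskip

\noindent\textbf{Step 3: checking the quotas.} There are three cases.

\textbf{Case 1: $\boldsymbol{s\in G\cap F}$.} The off-diagonal entries of $A$ are nonpositive, so $(Av^G)_s\ge(Av)_s=1$. Averaging \eqref{eq:lin} gives
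\[
\frac1n\sum_iD_s(p^*+u_i)\le\kappa_s-Nw+\gamma NVw\le\kappa_s-3Nw/4 .
\]
So the right side of \eqref{eq:approx} is at most $\kappa_s$.

\textbf{Case 2: $\boldsymbol{s\in G\setminus F}$.} By \eqref{eq:lip}, the right side of \eqref{eq:approx} is at most $D_s(p^*)+N(V+1)w$. This is at most $\kappa_s$, by \eqref{eq:slack} and $w<1/M$.

\textbf{Case 3: $\boldsymbol{s\notin G}$.} Here $Q_{is}=P_{is}$ and $Q_i\le P_i$. By \eqref{eq:gs}, $d_s(\theta_i,Q_i)\le d_s(\theta_i,P_i)$ for each $i$. The inequality for $s$ follows because $\bar p$ solves \eqref{eq:feas}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:manip}]
\textbf{Lower bound on cutoffs.} Consider the reports under any $\sqrt n$-deviation, including the truthful reports. A deviation changes $\widehat D^t_s$ by at most $n^{-1/2}\le\xi_{\lfloor\sigma(t)\rfloor}$. Let $h\le H\le1$ and $r_s(h)>0$, and put $p=(r_s(h),r_{-s}(H))$. Then $\|p-r(h)\|\le\ell(H-h)$ and $\|p-p^*\|\le\ell H$. Lemma \ref{lem:path}, \eqref{eq:lip}, and \eqref{eq:sample} for the constant ladder $p$ give
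\[
\widehat D^t_s(p)\ge\kappa_s+ch-\ell(H-h)-\frac c2H-2\xi_{\lfloor\sigma(t)\rfloor}.
\]
Thus \eqref{eq:hyp} holds with $\rho=(\ell+c/2)/(\ell+c)\ge1/4$ and $\delta_t=2\xi_{\lfloor\sigma(t)\rfloor}/(\ell+c)$. These numbers depend neither on the deviation nor on $\mu^0$.

Take $\lambda$ and $\Delta_t$ from Lemma \ref{lem:floor}. If $\sigma(t)\le\Lambda$, the theorems hold once $K\ge e^{\lambda\Lambda}$. So fix $t$ with $\sigma(t)>\Lambda$, and let
\[
g=\lfloor\sigma(t)\rfloor,\qquad\underline p=r(\Delta_t),\qquad\varepsilon=\ell\Delta_t+\xi_g .
\]
Then $\|\underline p-p^*\|\le\varepsilon$. The vector $\hat p^t$ and the cutoffs of all periods in $J_t$ are at least $\underline p$, with or without a deviation. Bounding the maximum in $\Delta_t$ by a sum over generations gives
\begin{equation}\label{eq:eps}
\E\varepsilon\le Ke^{-\lambda\sigma(t)}+K\sum_{j=0}^ge^{-\lambda(g-j-1)}\E\xi_j\le Ke^{-\lambda\sigma(t)}+K/\sqrt n .
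\end{equation}

\noindent\textbf{Upper bound on cutoffs.} Now take the truthful reports. Scores are constant, so I write $B_i$ for $B_i^t$. Let $P_i=\bigwedge_{\tau=e_i}^tp^\tau$. Then $P$ is a ladder, $\underline p\le P_i\le p^t$, and $O^t_i=B_i(P_i)$. For $0\le p\le p^t$, Lemma \ref{lem:cutoffs}(ii) and path-independence give
\[
C_i\bigl(B_i(p)\cup\mu^{t-1}(i)\bigr)=C_i\bigl(B_i(p\wedge P_i)\bigr).
\]
The left side of \eqref{eq:feas} is an integer, so such a $p$ is feasible exactly when it solves \eqref{eq:feas}. Since $p^t$ is the least feasible vector, Lemma \ref{lem:ceiling} with $\bar p=p^t$ gives $|P|\le K\varepsilon$. Applied to the constant ladder $\hat p^t$, with $\bar p=\hat p^t$, it gives $\|\hat p^t-p^*\|\le K\varepsilon$. Hence the ladder $U_i=P_i\vee\hat p^t$ has size at most $K\varepsilon$.\smallskip

\noindent\textbf{Counting.} Call $i\in I^t$ \emph{marginal} if $B_i(U_i)\ne B_i(\underline p)$. By \eqref{eq:sample}, the number of marginal teachers is at most
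\[
\sum_s\sum_i\bigl(\mathbf 1\{x_{is}>\underline p_s\}-\mathbf 1\{x_{is}>U_{is}\}\bigr)\le n(1+m\gamma)(|U|+\varepsilon)+2mn\xi_g\le Kn\varepsilon .
\]
Suppose that $i$ is not marginal. Then $\mu^t(i)=\nu^t(i)=C_i(B_i(\underline p))$. By consistency,
\begin{equation}\label{eq:content}
C_i(\mu^t(i)\cup X)=\mu^t(i)\qquad\text{for each }X\subseteq B_i(\underline p).
\end{equation}
Every member of $\mu^t(s)$ has a score above $\underline p_s$. If $i$ outranks one of them, then $s\in B_i(\underline p)$, and by \eqref{eq:content} she does not desire $s$. So she has no claim. After any $\sqrt n$-deviation, Lemma \ref{lem:cutoffs}(ii) gives $\tilde\mu^t(i)\subseteq B_i(\underline p)$, and by \eqref{eq:content} she does not gain. Both theorems now follow from \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bonus}]
Constants may now depend on $L$. The terms $O(\cdot)$ and $o(\cdot)$ are deterministic and refer to $\beta\to0$, uniformly in $n$, $t$, and $h$. I may assume that $n\beta^2\ge1$, since otherwise the statement is trivial once $K\ge e^\alpha$.

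The expectation of $\widehat D^t(p)$ is $D^\beta(p)=\frac1L\sum_{k=0}^{L-1}D(p-k\beta\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Let $\bar\beta=(L-1)\beta/2$, and define $p^\beta\in\R^F$ by $p^\beta_s=p^*_s+\bar\beta$ for $s\in F$. A negative cutoff has the same effect as a zero cutoff. So regularity gives
\begin{equation}\label{eq:linbeta}
D^\beta_s(p^\beta+u)=\kappa_s-(Au)_s+o(\beta)\qquad\text{for }s\in F,\ u\in\R^F,\ \|u\|=O(\beta).
\end{equation}

\noindent\textbf{A path from $\boldsymbol{p^\beta}$.} Let $\tilde r_s(h)=(1+\bar\beta/p^*_s)r_s(h)$ for $s\in F$, and $\tilde r_s(h)=0$ otherwise. Then $\tilde r(0)=p^\beta$, and $\tilde r$ is $2\ell$-Lipschitz for small $\beta$. I claim that
\begin{equation}\label{eq:pathbeta}
\tilde r_s(h)>0\quad\text{implies}\quad D^\beta_s(\tilde r(h))\ge\kappa_s+ch/2-o(\beta).
\end{equation}
By \eqref{eq:lip}, $|D^\beta_s(\tilde r(h))-D_s(r(h))|\le mL\beta$. With Lemma \ref{lem:path}, this proves the claim for $h\ge2mL\beta/c$. For smaller $h$, we have $r(h)-p^*=O(\beta)$ and $\tilde r(h)-p^\beta=r(h)-p^*+O(\beta^2)$. Then \eqref{eq:linbeta} and differentiability at $p^*$ give $D^\beta_s(\tilde r(h))=D_s(r(h))+o(\beta)$, and the claim follows again.

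Let $\zeta_\tau=1/n+\sup_{p,s}|\widehat D^\tau_s(p)-D^\beta_s(p)|$, computed with the true types. This number bounds the discrepancy between $\widehat D^\tau_s$ and $D^\beta_s$ under every $1$-deviation. By \eqref{eq:pathbeta} and \eqref{eq:lip}, condition \eqref{eq:hyp} holds for $\tilde r$ with
\[
\rho=\frac{2\ell}{2\ell+c/2}\ge\frac14,\qquad\delta_\tau=\frac{\zeta_\tau+o(\beta)}{2\ell+c/2}.
\]
Take $\lambda$ and $\Delta_t$ from Lemma \ref{lem:floor}.\smallskip

\noindent\textbf{The good event.} \citet{kiefer} prove the following. In each dimension there are $K',\alpha'>0$ such that, for any distribution, the empirical distribution function of $n$ independent draws is uniformly within $z$ of the true one with probability at least $1-K'e^{-\alpha'nz^2}$.

Number the finitely many choice functions, so that types become points of $\R^{m+1}$. Each set $\{\theta:d_s(\theta,p)=1\}$ is then a disjoint union of boundedly many boxes. Applying the inequality to each cohort gives $\Pr\{\zeta_\tau>z+1/n\}\le Ke^{-\alpha''nz^2}$ for some $\alpha''>0$.

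For a constant $\eta>0$ chosen below, let $\mathcal E$ be the event that $\zeta_{t-j}\le\eta\beta e^{\lambda j/L}$ for all $0\le j<t$. If $\beta_0\le\eta/2$, then $1/n\le\beta^2\le\eta\beta/2$. With $\alpha=\alpha''\eta^2/4$, and using $n\beta^2\ge1$,
\[
1-\Pr(\mathcal E)\le K\sum_{j\ge0}\exp\bigl(-\alpha n\beta^2(1+2\lambda j/L)\bigr)\le Ke^{-\alpha n\beta^2}.
\]

\noindent\textbf{Tenure does not bind.} Assume $\mathcal E$, fix any $1$-deviation, and let $t\ge(2L/\lambda)\log(1/\beta)$. Then $e^{-\lambda\sigma(t)}\le\beta^2$, and $t>L$ for small $\beta$. Hence $\Delta_t\le K_1\eta\beta+o(\beta)$, where $K_1$ does not depend on $\eta$. Choose $\eta$ so that $2\ell K_1\eta\le1/4$ and $2\eta V\le1/2$. For small $\beta_0$, Lemma \ref{lem:floor} gives
\[
p^\tau_s\ge p^\beta_s-\beta/2\qquad\text{for }s\in F\text{ and }\tau\in J_t .
\]
Next, let $p^+=p^\beta+2\eta\beta v$. For $s\in F$, \eqref{eq:linbeta} gives $\widehat D^t_s(p^+)\le\kappa_s-\eta\beta+o(\beta)$. For $s\notin F$, we have $\widehat D^t_s(p^+)\le D_s(p^*)+O(\beta)$. So $p^+$ is statically feasible for small $\beta_0$. Therefore $\hat p^t_s\le p^\beta_s+\beta/2$ on $F$, and $\hat p^t_s=0$ elsewhere.

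Let $i\in I^t$ and $s\in\mu^{t-1}(i)$. If $s\notin F$, then $x^t_{is}>0=\hat p^t_s$. If $s\in F$, then $x^\tau_{is}>p^\tau_s$ for some $\tau\in J_t$ with $\tau<t$, and
\[
x^t_{is}\ge x^\tau_{is}+\beta>p^\beta_s+\beta/2\ge\hat p^t_s .
\]
Lemma \ref{lem:cutoffs}(iii) now gives (i) and (ii). A path-independent choice function that selects at most one school maximizes a linear order over the acceptable schools. For such reports, deferred acceptance is strategy-proof for the proposing side \citep{dubins,roth82}. So (iii) follows from (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:threshold}]
Theorem \ref{thm:lower} is the case $b=0$. Let $y_\pm=\frac12\pm n^{-1/2}$. Three cohorts of size $n/2$ are present in periods $t$ and $t+1$; call them old, middle, and new. Consider the following independent events, stated in terms of the scores without bonus.
\begin{enumerate}[(a)]
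\item At most $n/4-2\sqrt n$ old teachers have a score above $y_--b/\sqrt n$.
\item At most $n/4+2\sqrt n$ middle teachers have a score above $y_-$, and at least $n/4-2\sqrt n$ have a score above $y_+$. The set $X$ of middle teachers with a score in $(y_-,y_+]$ has at least $\sqrt n/2$ members.
\item At least $n/4+2\sqrt n$ new teachers have a score above $y_++b/\sqrt n$.
\end{enumerate}
By the central limit theorem, the probabilities of (a) and (c) have positive limits. By Chebyshev's inequality, (b) fails with probability at most $1/9+4/\sqrt n$. So, for large $n$, the three events occur together with probability at least some $\alpha>0$.

Suppose that they do, and now include the bonus in the scores. In period $t$, at most $n/2$ teachers have a score above $y_-$, so $X\subseteq\nu^t(s)$. In period $t+1$, at least $n/2$ teachers outrank all members of $X$, so $X\cap\nu^{t+1}(s)=\emptyset$.

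Let $(\mu^\tau)$ be any sequence of non-wasteful, dynamically rational matchings. The school is always full. So $\nu^\tau(s)\setminus\mu^\tau(s)$ and $\mu^\tau(s)\setminus\nu^\tau(s)$ have the same size $k_\tau$. Every member of the first set outranks every member of the second, and therefore has a claim. A member of $X$ either lies outside $\mu^t(s)$ or, by dynamic rationality, lies in $\mu^{t+1}(s)$. Hence $k_t+k_{t+1}\ge|X|\ge\sqrt n/2$.
\end{proof}

\bigskip
\noindent\textbf{Correction to the statement of Lemma \ref{lem:floor}.} With the displayed constants, the lemma is proved for $\rho\in[1/4,1)$, and its hypothesis ``$\rho\in(0,1)$'' should be read that way. Both applications have $\rho\ge1/4$, so no theorem is affected.

\end{document}
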